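# Breakdown of the L₁-wavelet estimator and the price of a smooth scaling function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $L_1$-wavelet estimator of a regression function is a median whose weights can be negative. We ask how much contamination it can tolerate when the wavelet is chosen as well as possible. We consider continuous orthonormal scaling functions with quadratic decay, a continuous regression function, errors with a continuous strictly increasing distribution function, and outliers whose law may vary with the design point. The asymptotic breakdown point is then $1/(1+\Lambda)$ at almost every point, where $\Lambda$ is the Lebesgue constant of the wavelet projection. Our main result is that smoothness keeps $\Lambda$ away from 1, whatever the length of the filter: if the scaling function lies in the Sobolev space $\mathcal H^\nu$ with $\nu>1/2$, then $\Lambda\ge1+\min(\nu-1/2,1)/500$. The order is sharp. For $1/2<\nu<1$ and $\varepsilon>0$, we construct compactly supported scaling functions in $\mathcal H^\nu$ with any prescribed number of vanishing moments and $\Lambda\le4^\nu-1+\varepsilon$. Thus the best breakdown point falls short of $1/2$ by an amount of exact order $\min(\nu-1/2,1)$.

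**MSC:** 62G08; 62G35; 42C40

**Keywords:** $L_1$-wavelet; Breakdown point; Lebesgue constant; Sobolev regularity; Transfer operator

## 1 Introduction

Suppose that a function $g$ on $[0,1]$ is to be recovered from

$$y_i=g(t_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $t_1\le\dots\le t_n$ are fixed design points and the errors are i.i.d. with median zero.

Medians are the classical protection against gross errors. Huber [1] found the maximum bias of the sample median, and its breakdown point in the sense of Hampel [2] is $1/2$. Wang and Scott [3] studied local $L_1$ fits in model (1.1), and Giloni and Simonoff [4] examined their breakdown. Zhou and Zhu [5] combined the absolute loss with the wavelet weights of Antoniadis et al. [6]. They were motivated by outliers, but their results concern uncontaminated data. Since wavelet weights take both signs, it is not clear how much robustness survives. This suggests our question: *can a smooth wavelet be designed so that the $L_1$-wavelet estimator has breakdown point close to $1/2$?*

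The question turns out to concern the Lebesgue constant $\Lambda$ of the wavelet projection, which equals 1 exactly when the kernel is nonnegative. The obstructions to positivity that we know of are qualitative. Douglas [7] described contractive projections in terms of conditional expectations, and Janssen [8] studied the rigidity of nonnegative scaling functions. Kelly [9] gave a criterion for the Gibbs phenomenon, and Shim and Volkmer [10] showed that it occurs for continuous wavelets under mild conditions. Han [11] proved that it occurs at every point once quadratic polynomials are reproduced. These results give $\Lambda>1$ for each individual wavelet. They leave open whether $\Lambda$ can tend to 1 along smooth wavelets with longer and longer filters, and we know of no earlier bound that excludes this.

We show that it cannot. For continuous scaling functions with quadratic decay, Sobolev regularity $\nu>1/2$ forces $\Lambda-1$ to be at least a universal multiple of $\min(\nu-1/2,1)$, and every positive Hölder exponent also forces a gap. The Sobolev bound has the right order, and examples attaining this order can have arbitrarily many vanishing moments. The obstruction therefore comes from smoothness, and approximation order alone creates no gap.

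Section 2 describes the estimator and the contamination model. Section 3 states the results, and Sect. 4 contains the proofs.

## 2 L₁-wavelet estimation under contamination

Let $\Phi$ be the class of real continuous functions $\phi$ that satisfy $|\phi(t)|\le K(1+|t|)^{-2}$ and $\int\phi=1$, have orthonormal integer translates, and obey a refinement equation

$$\phi(t)=\sum_ka_k\phi(2t-k).$$

It contains the continuous Daubechies, Battle–Lemarié and smooth Meyer scaling functions. Throughout, $K$ denotes a finite constant whose value may change.

Write $e(y)=\exp(2\pi\mathrm iy)$, $\mathbb T=\mathbb R/\mathbb Z$ and $\hat\phi(\xi)=\int\phi(t)e(-\xi t)\,dt$. Put $H(y)=\frac12\sum_ka_ke(-ky)$ and $M=|H|^2$. We use the following standard facts [12]:

$$\hat\phi(2\xi)=H(\xi)\hat\phi(\xi),\quad \sum_k|\hat\phi(\xi+k)|^2=1\ \text{a.e.},\quad M(y)+M(y+\tfrac12)=1,\quad\sum_k\phi(t-k)=1.$$

For compactly supported $\phi$, the wavelet has $N$ vanishing moments when $H$ vanishes to order at least $N$ at $1/2$.

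The kernel $E(x,s)=\sum_k\phi(x-k)\phi(s-k)$ reproduces the space $V_0$ spanned by the translates of $\phi$. It is uniformly continuous, is bounded by $K(1+|x-s|)^{-2}$, and satisfies

$$\sum_kE(x,s+k)=1,\qquad\int_0^1E(x,x)\,dx=1.\tag{2.1}$$

The Lebesgue function and the Lebesgue constant are

$$\lambda(x)=\int|E(x,s)|\,ds,\qquad\Lambda=\max_x\lambda(x).$$

The function $\lambda$ is continuous and 1-periodic, and the negative part of $E(x,\cdot)$ has mass $(\lambda(x)-1)/2$.

Let $A_1,\dots,A_n$ be intervals that partition $[0,1]$, with $t_i\in A_i$. The estimator of [5] at resolution $m$ is any measurable choice of

$$\hat g(t)\in\operatorname*{argmin}_a\sum_{i=1}^nw_i|y_i-a|,\qquad w_i=\int_{A_i}2^mE(2^mt,2^ms)\,ds.\tag{2.2}$$

With negative weights this criterion need not be convex, and the linear program proposed in [5] is unbounded. We work with (2.2) directly and use none of the asymptotic results of [5].

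Fix $0<p<1$ and let $F$ be the distribution function of the errors. In the contaminated model the $y_i$ are independent with distribution functions

$$(1-p)F(\,\cdot-g(t_i))+pQ_i,$$

where the $Q_i$ are arbitrary and may depend on $n$. The asymptotic maximum bias is

$$B(p,t)=\inf\Big\{b>0:\ \sup_{Q_1,\dots,Q_n}P\big(|\hat g(t)-g(t)|>b\big)\to0\Big\},$$

and the breakdown point at $t$ is $\sup\{p:B(p,t)<\infty\}$.

## 3 Breakdown properties

We use the following conditions.

(A1) $F$ is continuous and strictly increasing on $\mathbb R$, and $F(0)=1/2$.

(A2) $g$ is continuous.

(A3) $\phi\in\Phi$.

(A4) $m=m_n\to\infty$ and $2^m\max_i|A_i|\to0$.

**Theorem 3.1** (Maximum bias) *Assume (A1)–(A4). For $t\in(0,1)$ put*

$$\Lambda_t=\limsup_{n\to\infty}\lambda(2^{m_n}t),\qquad\theta=\frac{p\Lambda_t}{2(1-p)}.$$

*If $\theta<1/2$, then*

$$B(p,t)=\max\{F^{-1}(\tfrac12+\theta),\,-F^{-1}(\tfrac12-\theta)\},$$

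*and otherwise $B(p,t)=\infty$. Hence the breakdown point at $t$ is $1/(1+\Lambda_t)$. For almost every $t$ it equals $1/(1+\Lambda)$.*

*Remark 3.1* For $\Lambda_t=1$ this is Huber's formula for the median. The loss arises because the outliers can follow the signs of the weights. If all the $Q_i$ coincide, Lemma 4.1 shows that the usual value $1/2$ is retained.

The loss can be substantial. For the four-tap Daubechies function, $\phi(1)$ and $\phi(2)$ equal $(1\pm\sqrt3)/2$, while $\int_0^1\phi$ and $\int_2^3\phi$ equal $(5\pm3\sqrt3)/12$. So $E(0,\cdot)$ has integral $-1/3$ over $[-2,-1]\cup[1,2]$. Thus $\Lambda\ge5/3$, and the breakdown point is at most $3/8$ almost everywhere.

The next two theorems are our main results.

**Theorem 3.2** (Smoothness forces negative mass) *Let $\phi\in\Phi$.*

(i) *If $\phi\in\mathcal H^\nu(\mathbb R)$ with $\nu>1/2$, then*
$$\Lambda\ge1+\frac{\min(\nu-1/2,\,1)}{500}.$$

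(ii) *If $\phi$ is uniformly Hölder continuous of order $\alpha\in(0,1]$, then $\Lambda\ge1+2^{-6/\alpha}/500$.*

**Theorem 3.3** (Sharpness) *Let $1/2<\nu<1$, $N\ge1$ and $\varepsilon>0$. There is a compactly supported $\phi\in\Phi\cap\mathcal H^\nu(\mathbb R)$ whose wavelet has $N$ vanishing moments and for which*

$$\Lambda\le4^\nu-1+\varepsilon.$$

**Corollary 3.1** *For $\nu>1/2$ and $N\ge1$, let $p^*(\nu,N)$ be the supremum of $1/(1+\Lambda)$ over compactly supported $\phi\in\Phi\cap\mathcal H^\nu(\mathbb R)$ with $N$ vanishing moments. Then*

$$\frac{\min(\nu-1/2,1)}{2002}\le\frac12-p^*(\nu,N)\le\min(\nu-1/2,1).$$

*Moreover, $p^*(\nu,N)\ge4^{-\nu}$ for $\nu<1$.*

*Remark 3.2* Theorem 3.2 involves neither the filter length nor the Sobolev or Hölder norm of $\phi$. A compactly supported Lipschitz function lies in $\mathcal H^1$, so part (i) gives one common gap for all such scaling functions, the kind used in [5]. The constant 500 has not been optimized. The bound cannot grow indefinitely with $\nu$, since a smooth Meyer function belongs to every $\mathcal H^\nu$.

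*Remark 3.3* We do not determine the sharp order on the Hölder scale. For $\alpha<1/2$, part (ii), Theorem 3.3 and Sobolev embedding place the infimum of $\Lambda-1$ between $2^{-6/\alpha}/500$ and $2(4^\alpha-1)$. Also, for the dyadic version $\hat g(2^{-m}\lfloor2^mt\rfloor)$ considered in [5, 6], the proof of Theorem 3.1 gives breakdown point $1/(1+\lambda(0))$. Theorem 3.2 bounds the maximum of $\lambda$ and makes no claim about $\lambda(0)$.

## 4 Technical proofs

We start with five lemmas. For $y\in\mathbb T$, let $\langle y\rangle$ be the distance from $y$ to the integers. For a function on $\mathbb T$, let $\|\cdot\|_A$ be the sum of the moduli of its Fourier coefficients, and let $\|\cdot\|_*$ be their maximum.

**Lemma 4.1** *Assume (A1)–(A4), fix $t\in(0,1)$, and put $F_n(a)=\sum_iw_i1\{y_i\le a\}$. Then $\sum_iw_i\to1$ and $\sum_i|w_i|-\lambda(2^mt)\to0$. Moreover, uniformly in the $Q_i$,*

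$$\sup_b\Big|F_n(g(t)+b)-(1-p)F(b)-p\sum_iw_iQ_i(g(t)+b)\Big|=o_P(1).$$

*Proof* The weight $w_i$ is the integral of $E(2^mt,2^mt+\cdot)$ over $2^m(A_i-t)$. The lengths of these intervals tend to zero, and their union exhausts $\mathbb R$. The functions $E(x,x+\cdot)$ are equicontinuous and have a common integrable majorant. This gives the first two claims. It also gives $\max_i|w_i|\to0$ and $\sum_{|t_i-t|>r}|w_i|\to0$ for each $r>0$.

Since $F$ is uniformly continuous and $g$ is continuous, the last claim holds with $\mathbb EF_n$ in place of $F_n$. Finally, symmetrize and apply Doob's inequality to the partial sums taken in increasing order of the $y_i$. This yields $\mathbb E\sup_a|F_n(a)-\mathbb EF_n(a)|\le4(\sum_iw_i^2)^{1/2}\to0$. □

The transfer operator $\mathcal Lu(y)=\sum_{2y'=y}M(y')u(y')$ on $\mathbb T$ is the standard tool for Sobolev regularity [13, 14].

**Lemma 4.2** *For $\phi\in\Phi$ and bounded measurable $u$ on $\mathbb T$,*

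$$\int_{\mathbb R}u(2^{-n}\xi)|\hat\phi(\xi)|^2\,d\xi=\int_{\mathbb T}\mathcal L^nu.$$

*Proof* Substitute $\xi=2^ny$, apply the refinement equation $n$ times, and periodize. The left side becomes $2^n\int_{\mathbb T}u(y)\prod_{l<n}M(2^ly)\,dy$, which equals the right side. □

The next lemma shows that an almost nonnegative kernel has an almost two-point filter, with an error that is linear in $\Lambda-1$.

**Lemma 4.3** *Let $\phi\in\Phi$ and $\Lambda\le1+\varepsilon$, where $0<\varepsilon\le1/500$. Put $\gamma=2\varepsilon/(1-\varepsilon)$. Using (2.1), choose $x_0$ with $E(x_0,x_0)=1$. Set $f=E(x_0,\cdot)$ and*

$$C_n(y)=\sum_kf\big(2^{-n}(x_0+k)\big)e(-ky),\qquad G=C_0.$$

*Then $G$ is real, $\|G-1\|_A\le\gamma$, $\|C_1\|_A\le2(1+\gamma)$, and*

$$|C_1(y)|^2=4M(y)G(y)G(2y),\qquad C_{n+1}(y)=C_n(2y)\,\frac{C_1(y)}{G(2y)}.\tag{4.1}$$

*Furthermore, there are an integer $k_0$ and an odd integer $d$ such that*

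$$e(k_0y)C_1(y)=1+e(-dy)+R(y),\qquad\|R\|_A\le12\gamma.\tag{4.2}$$

*Proof* The function $U(s)=\sum_k|f(s+k)|$ is bounded and 1-periodic, and $\int_0^1U=\lambda(x_0)$. Every integer translate of $f$ lies in $V_0$, so the reproducing property gives $U(s)\le\int|E(s,v)|U(v)\,dv$. Write $|E|=E+2E_-$. By (2.1) and periodicity, $\int E(s,v)U(v)\,dv=\int_0^1U$. Hence $\sup U\le1+\varepsilon+\varepsilon\sup U$, that is,

$$\sum_k|f(s+k)|\le1+\gamma\quad\text{for all }s.\tag{4.3}$$

Since $f(x_0)=1$, this gives $\|G-1\|_A\le\gamma$.

Let $Z(y)=\sum_k\phi(x_0-k)e(-ky)$. Expand $f(2^{-n}\cdot)$ in translates of $\phi$ and sample on $x_0+\mathbb Z$. The result is

$$C_n(y)=Z(2^ny)\,\overline{Z(y)}\prod_{l<n}2H(2^ly).$$

In particular $G=|Z|^2$, and (4.1) follows.

Put $c_k=f((x_0+k)/2)$. By (2.1) and (4.3), the $c_k$ with even index have sum 1 and absolute sum at most $1+\gamma$. The same holds for odd indices. So $\|C_1\|_A\le2(1+\gamma)$, and every $c_k$ lies in $[-\gamma/2,\,1+\gamma/2]$. By Parseval's identity and (4.1),

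$$\sum_kc_k^2\ge4(1-\gamma)\int_{\mathbb T}M(y)G(2y)\,dy=2(1-\gamma).$$

Let $\mu_0=|c_{k_0}|$ and $\mu_1=|c_{k_1}|$ be the largest moduli in the even and the odd class. Then $(1+\gamma)(\mu_0+\mu_1)\ge2(1-\gamma)$, so $\mu_0+\mu_1\ge2-4\gamma$. It follows that $c_{k_0}$ and $c_{k_1}$ are both positive. With $d=k_1-k_0$,

$$\|R\|_A\le\sum_{l=0,1}\big(1+\gamma-\mu_l+|1-\mu_l|\big)\le2\sum_{l=0,1}(1+\gamma-\mu_l)\le12\gamma.\qquad\square$$

The construction starts from the classical one-parameter family of four-tap filters [12, 15]. For $\tau>0$ with $D:=1+2\tau+2\tau^2<2$, let

$$(a_0,a_1,a_2,a_3)=D^{-1}\big(1+\tau,\ (1+\tau)(1+2\tau),\ \tau(1+2\tau),\ -\tau\big).\tag{4.4}$$

Here $a_0+a_2=a_1+a_3=1$ and $a_0a_2+a_1a_3=0$. Hence $A(z)=\sum_ka_kz^k$ satisfies

$$A(1)=2,\qquad|A(z)|^2+|A(-z)|^2=4\quad(|z|=1).\tag{4.5}$$

Define the subdivision operator $Sc(k)=\sum_la_{k-2l}c(l)$ on bounded sequences; see [16]. Let $\|c\|$ be the supremum norm. Define $\alpha_0\in(0,1)$ by $2^{-\alpha_0}=(1+2\tau)/D$, and put

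$$[c]=\sup_{k\ne k'}\frac{|c(k)-c(k')|}{|k-k'|^{\alpha_0}}.$$

**Lemma 4.4** *For the filter (4.4) and all $n\ge0$,*

$$\|S^nc\|\le(1+2\tau)\|c\|,\qquad[S^nc]\le10\cdot2^{-n\alpha_0}[c].$$

*There is also a trigonometric polynomial $u$, comparable to $\langle y\rangle^2$, such that $\mathcal Lu=u/(2D)$.*

*Proof* Let $Tc(k)=(1+\tau)c(k)-\tau c(k-1)$, so that $\|c\|\le\|Tc\|\le(1+2\tau)\|c\|$. Direct calculation gives

$$TSc(2k+1)=Tc(k),\qquad TSc(2k)=\frac{(1+\tau)^2c(k)+\tau^2c(k-2)}{D}.$$

The last expression is a convex combination. Therefore $\|TSc\|\le\|Tc\|$, which proves the first bound.

With $\nabla c(k)=c(k)-c(k-1)$, we have

$$\nabla Sc(2k+1)=\frac{D-1}{D}\nabla c(k),\qquad\nabla Sc(2k)=a_0\nabla c(k)+a_3\nabla c(k-1).$$

Thus $\|\nabla Sc\|\le2^{-\alpha_0}\|\nabla c\|$.

The value $S^jc(k)$ is a combination of $c(l)$, $c(l-1)$ and $c(l-2)$, where $l=\lfloor2^{-j}k\rfloor$. Its coefficients have sum 1 and absolute sum at most 2. So $|S^jc(k)-c(l)|\le4\|\nabla c\|$. Given $k\ne k'$, apply this to $c'=S^{n-j}c$ with $j=\min(n,\lfloor\log_2|k-k'|\rfloor)$, and put $l'=\lfloor2^{-j}k'\rfloor$. We obtain

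$$|S^nc(k)-S^nc(k')|\le8\|\nabla c'\|+|c'(l)-c'(l')|.$$

If $j<n$, then $|l-l'|\le2$. If $j=n$, then $|l-l'|\le2^{1-n}|k-k'|$. In both cases the right side is at most $10(2^{-n}|k-k'|)^{\alpha_0}[c]$.

Finally,

$$M(y)=\tfrac12+(\tfrac12-b)\cos2\pi y+b\cos6\pi y,\qquad b=\frac{a_0a_3}2=\frac{1-D}{4D^2}.$$

For $u_l(y)=1-\cos2\pi ly$, we get $\mathcal Lu_1=\frac12u_1+bu_2$ and $\mathcal Lu_2=u_1$. The number $\rho=1/(2D)$ satisfies $\rho^2=\rho/2+b$, so $u=\rho u_1+bu_2$ satisfies $\mathcal Lu=\rho u$. This function is comparable to $u_1$, because $0\le u_2\le4u_1$ and $\rho+4b=(2-D)/(2D^2)>0$. □

We add vanishing moments by means of a paraunitary lattice [17] with very long delays.

**Lemma 4.5** *Fix $\tau$ and $N$. For every large integer $L$ there is a finite real filter $\tilde a$ whose symbol $\tilde A$ satisfies (4.5) and vanishes to order at least $N$ at $-1$. The difference $\tilde a-a$ has $O(1)$ nonzero entries, each of size $O(1/L)$ and with index $O(L)$.*

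*Proof* For $x\in\mathbb R^N$, let $(P_x(w),W_x(w))$ be the first row of

$$\prod_{j=0}^{N-1}\begin{pmatrix}\cos x_j&w^j\sin x_j\\-w^{-j}\sin x_j&\cos x_j\end{pmatrix}.$$

These are real Laurent polynomials with $|P_x|^2+|W_x|^2=1$ on the unit circle. Coefficientwise, $P_x=1+O(|x|^2)$ and $W_x=\sum_jx_jw^j+O(|x|^2)$. Put

$$A_1(z)=zA(-1/z),\qquad\tilde A(z)=P_x(z^{2L})A(z)+W_x(z^{2L})A_1(z).$$

For $|z|=1$, the vectors $(A(z),A(-z))$ and $(A_1(z),A_1(-z))$ are orthogonal and have length 2. Hence $\tilde A$ satisfies the second identity in (4.5).

Set $z=-\exp(s/(2L))$. The required zero at $-1$ amounts to

$$(W_x/P_x)(\exp s)=-(A/A_1)\big(-\exp(s/(2L))\big)+O(s^N).$$

Since $A(-1)=0$ and $A_1(-1)=-2$, the right side vanishes at $s=0$, and its first $N-1$ derivatives there are $O(1/L)$.

Consider the map sending $x$ to the derivatives of orders $0,\dots,N-1$ of the left side at $s=0$. It is smooth near $x=0$ and vanishes there. Its Jacobian at 0 is the invertible Vandermonde matrix $(j^l)_{0\le j,l<N}$. The inverse function theorem gives a solution $x=O(1/L)$. For this solution $W_x(1)=0$, so $P_x(1)=1$ and $\tilde A(1)=2$. The claim about $\tilde a-a$ follows from the formula for $\tilde A$. □

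We now turn to the theorems. For Theorem 3.2(i), we bound the transfer operator from below along a random backward orbit of the doubling map that stays away from the zeros of the two-point filter. Markov chains on such orbits are familiar from the work of Conze and Raugi [18].

*Proof of Theorem 3.1* The criterion (2.2) has right derivative $2F_n(a)-\sum_iw_i$, and it attains its minimum once $\sum_iw_i>0$. By Lemma 4.1, the negative weights sum to $-(\lambda(2^mt)-1)/2+o(1)$. Note also that

$$(1-p)(\tfrac12+\theta)-\tfrac12p(\Lambda_t-1)=\tfrac12.\tag{4.6}$$

Suppose that $F(b)>1/2+\theta$. Uniformly over $a\ge g(t)+b$ and over the $Q_i$, Lemma 4.1 gives

$$F_n(a)\ge(1-p)F(b)-\tfrac12p(\Lambda_t-1)-o_P(1).$$

By (4.6), with probability tending to one the criterion is strictly increasing on $[g(t)+b,\infty)$. On that event $\hat g(t)\le g(t)+b$.

Suppose instead that $b>0$ and $F(b)<1/2+\theta$. Pass to a subsequence along which $\lambda(2^mt)\to\Lambda_t$. Let $Q_i$ be the point mass at $g(t)+b+1$ if $w_i>0$, and at $g(t)$ otherwise. Uniformly over $a\le g(t)+b$,

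$$F_n(a)\le\max\Big\{\frac{1-p}2,\ (1-p)F(b)-\tfrac12p(\Lambda_t-1)\Big\}+o_P(1),$$

and the maximum is less than $1/2$. So $\hat g(t)>g(t)+b$ with probability tending to one.

Replacing $y_i$ by $-y_i$ handles deviations to the left, and the formula for $B(p,t)$ follows. The inequality $\theta<1/2$ is equivalent to $p<1/(1+\Lambda_t)$.

For any strictly increasing sequence of integers $q_k$, Weyl's metric theorem states that $q_kt$ is equidistributed modulo 1 for almost every $t$ [19]. Applied to the distinct values of $2^{m_n}$, it gives $\Lambda_t=\Lambda$ almost everywhere. □

*Proof of Theorem 3.2* (i) It suffices to show that $\Lambda\le1+\varepsilon$ with $0<\varepsilon\le1/500$ implies $\nu-1/2\le490\varepsilon$. Use the notation of Lemma 4.3, and put

$$\eta=12\gamma<0.05,\qquad X=\{y\in\mathbb T:\langle dy\rangle\ge\eta\}.$$

If $2^{-n}\xi\in X$ modulo 1, then $|\xi|\ge2^n\eta/|d|$. So Lemma 4.2 and $\phi\in\mathcal H^\nu$ give

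$$\int_{\mathbb T}\mathcal L^n1_X\le K4^{-n\nu}.\tag{4.7}$$

Let $Y_0$ be uniform on $X$. Given $Y_{j-1}$, choose $Y_j$ uniformly among those solutions of $2Y_j=Y_{j-1}$ that lie in $X$. Write $\xi_j=\langle dY_j\rangle$ and $z_j=e(-dY_j)$.

Since $d$ is odd, the two solutions correspond to the values $\xi_{j-1}/2$ and $1/2-\xi_{j-1}/2$ of $\xi_j$. The second is always allowed. The first is allowed unless $\xi_{j-1}<2\eta$, in which case we call the step *forced*. Let $\pi_j\in\{1/2,1\}$ be the conditional probability of the step taken. Expanding $\mathcal L^n$ as a sum over backward orbits and applying Jensen's inequality, we obtain

$$\int_{\mathbb T}\mathcal L^n1_X\ge|X|\ \mathbb E\prod_{j=1}^n\frac{M(Y_j)}{\pi_j}\ge|X|\exp\sum_{j=1}^n\mathbb E\log\frac{M(Y_j)}{\pi_j}.\tag{4.8}$$

We need three properties of this chain.

First, $P(\xi_j<s)\le4s$ for all $j$ and $s>0$. This is clear for $j=0$ and for $s\ge1/4$. For $s<1/4$ it follows by induction from $P(\xi_j<s)\le\frac12P(\xi_{j-1}<2s)$. In particular, each step is forced with probability at most $8\eta$, and

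$$\mathbb E\log(1/\pi_j)\ge(1-8\eta)\log2.\tag{4.9}$$

Second, for $j\ge1$,

$$|1+z_j|=2\cos\pi\xi_j\ge2\sin(\pi\xi_{j-1}/2)\ge2\sqrt2\,\xi_{j-1}.$$

Together with the first property, this gives

$$|1+z_j|\ge2\eta,\qquad\mathbb E|1+z_j|^{-2}\le\frac18\int_\eta^\infty2s^{-3}\cdot4s\,ds=\frac1\eta.\tag{4.10}$$

Third, let $k=2^vk'$ with $k'$ odd, and let $j>v$. Then $e(kY_j)=e(k'Y_{j-v})$. This variable has conditional mean zero given $Y_{j-v-1}$, unless that step is forced. Hence

$$\limsup_{j\to\infty}|\mathbb E\,e(kY_j)|\le8\eta\qquad(k\ne0).\tag{4.11}$$

Put $\zeta_j=R(Y_j)/(1+z_j)$. By (4.1) and (4.2),

$$M(Y_j)\ge\frac{|1+z_j|^2\,|1+\zeta_j|^2}{4(1+\gamma)^2}.\tag{4.12}$$

Since $z_{j-1}=z_j^2$, the first factor telescopes:

$$\prod_{j=1}^n|1+z_j|=\frac{|1-z_0|}{|1-z_n|}\ge\sin\pi\eta.\tag{4.13}$$

By (4.10), $|\zeta_j|\le1/2$ and $\mathbb E|\zeta_j|^2\le\eta$.

To bound the mean of $\zeta_j$, let $r=1-\eta$ and

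$$\Psi(y)=\frac{R(y)}{1+re(-dy)}=R(y)\sum_{l\ge0}(-r)^le(-ldy).$$

The constant Fourier coefficient of $\Psi$ has modulus at most $\eta$, and $\|\Psi\|_A\le1$. By (4.11) and dominated convergence, $\limsup_j|\mathbb E\Psi(Y_j)|\le9\eta$. Moreover, $|1+rz_j|\ge\sqrt r\,|1+z_j|$, so

$$\mathbb E|\zeta_j-\Psi(Y_j)|\le\eta^2r^{-1/2}\,\mathbb E|1+z_j|^{-2}\le1.1\eta.$$

For $|\zeta|\le1/2$ we have $\log|1+\zeta|\ge\operatorname{Re}\zeta-|\zeta|^2$. Therefore

$$\liminf_{j\to\infty}\mathbb E\log|1+\zeta_j|\ge-11.1\eta.\tag{4.14}$$

Insert (4.9) and (4.12)–(4.14) into (4.8), and compare the exponential rate with (4.7). This gives

$$-2\nu\log2\ge(1-8\eta)\log2-2\log2-2\gamma-22.2\eta.$$

Thus $(2\nu-1)\log2\le335\gamma$. Since $\gamma\le2.005\varepsilon$, we conclude that $\nu-1/2\le490\varepsilon$.

(ii) Suppose that $\Lambda\le1+\varepsilon$ with $\varepsilon=2^{-6/\alpha}/500$, and write $z=e(-dy)$. By Lemma 4.3 and $\|1/G-1\|_A\le\gamma/(1-\gamma)$,

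$$\frac{e(k_0y)C_1(y)}{G(2y)}=1+z+R_1(y),\qquad\|R_1\|_A\le\eta_1:=15\gamma.$$

Put $\Delta_n(y)=(1-z)\,e((2^n-1)k_0y)\,C_n(y)$. Its coefficients are increments of $f$ over distance $2^{-n}|d|$. The function $f$ is a summable combination of translates of $\phi$, so it is Hölder continuous of order $\alpha$. Thus $\|\Delta_n\|_*\le K2^{-n\alpha}$. By (4.1),

$$(1+z)\Delta_{n+1}(y)=(1+z+R_1(y))\,\Delta_n(2y).\tag{4.15}$$

Choose $n\ge0$ to maximize $2^{n\alpha/2}\|\Delta_n\|_*$. The maximum is attained and is positive. We claim that

$$\|(1+z)\Delta_n\|_*\le\tfrac32\|\Delta_n\|_*.\tag{4.16}$$

If $n\ge1$, then (4.15) and the oddness of $d$ bound the left side by $(1+\eta_1)\|\Delta_{n-1}\|_*$. By the choice of $n$, this is at most $(1+\eta_1)\sqrt2\,\|\Delta_n\|_*$. If $n=0$, the left side is at most $1+\gamma$, while $\|\Delta_0\|_*\ge1-\gamma$. Since $\eta_1<0.001$, (4.16) holds in both cases.

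For $l\ge1$, multiply (4.15) by the polynomial $(1-z^{2^l})/(1+z)$, whose $A$-norm is $2^l$. For every $j\ge0$ this gives

$$\|(1-z^{2^{l-1}})\Delta_j\|_*\le\|(1-z^{2^l})\Delta_{j+1}\|_*+2^l\eta_1\|\Delta_j\|_*.$$

Chain these inequalities with $j=n+l-1$ for $l=1,\dots,J$, where $J=\lceil6/\alpha\rceil$. By the choice of $n$,

$$\|(1-z)\Delta_n\|_*\le\big(2^{1-J\alpha/2}+2^{J+1}\eta_1\big)\|\Delta_n\|_*\le\big(\tfrac14+2^{J+1}\eta_1\big)\|\Delta_n\|_*.$$

Now use (4.16) and $2\Delta_n=(1+z)\Delta_n+(1-z)\Delta_n$. We get $\eta_1\ge2^{-J-3}\ge2^{-6/\alpha}/16$. But $\eta_1\le31\varepsilon<2^{-6/\alpha}/16$, a contradiction. □

*Proof of Theorem 3.3* Choose $\tau$ so that $4^\nu<2D<\min(4,4^\nu+\varepsilon/2)$, and take $\tilde a$ from Lemma 4.5. A tilde marks the objects associated with $\tilde a$. Unless stated otherwise, constants do not depend on $L$.

Both filters have even and odd sums equal to 1, so $\tilde S-S$ annihilates constants. Lemma 4.5 therefore gives

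$$\|(\tilde S-S)c\|\le\sigma[c],\qquad[(\tilde S-S)c]\le2\sigma[c],\qquad\sigma=O(L^{\alpha_0-1}).$$

Apply Lemma 4.4 to the identity

$$\tilde S^n=S^n+\sum_{j<n}S^{n-1-j}(\tilde S-S)\tilde S^j.$$

Induction gives $[\tilde S^nc]\le10(2^{-\alpha_0}+20\sigma)^n[c]$, which decays geometrically for large $L$. Using the identity again, together with $[c]\le2\|c\|$, we obtain

$$\sup_n\|\tilde S^nc\|\le(1+2\tau)(1+O(\sigma))\|c\|.\tag{4.17}$$

Let $\delta$ be the unit sequence at 0, and put $\phi_n(t)=\tilde S^n\delta(\lfloor2^nt\rfloor)$. Then $\phi_0=1_{[0,1)}$ and $\phi_{n+1}(t)=\sum_k\tilde a_k\phi_n(2t-k)$. By (4.5), each $\phi_n$ has integral 1 and orthonormal translates. For fixed $L$ the supports lie in one bounded interval. The jumps of $\phi_n$ and the norm $\|\phi_{n+1}-\phi_n\|_\infty$ are bounded by a constant depending on $L$ times $[\tilde S^n\delta]$.

Hence $\phi_n$ converges uniformly to a compactly supported $\phi\in\Phi$ with filter $\tilde a$. Its wavelet has $N$ vanishing moments. By (4.17),

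$$\Lambda\le\Big(\sup_t\sum_k|\phi(t-k)|\Big)^2\le(1+2\tau)^2(1+O(\sigma))=(2D-1)(1+O(\sigma)).$$

This is at most $4^\nu-1+\varepsilon$ for large $L$.

It remains to check the regularity. With $\rho=1/(2D)$, choose $\beta\in(0,1)$ such that $4^\nu\rho^\beta<1$. Let $u$ be as in Lemma 4.4. Jensen's inequality gives $\mathcal L(u^\beta)\le\rho^\beta u^\beta$.

By Lemma 4.5, $|\tilde H-H|\le K/L$ and the derivative of $\tilde H$ is bounded uniformly in $L$. Both $H$ and $\tilde H$ vanish at $1/2$. Also, $\tilde M-M$ changes sign under translation by $1/2$. Consequently, whenever $2y'=y$,

$$|\tilde M(y')-M(y')|\le K\min(L^{-1},\langle y\rangle^2)\le KL^{\beta-1}u(y)^\beta.$$

Therefore $\tilde{\mathcal L}(u^\beta)\le\tilde\rho\,u^\beta$, where $\tilde\rho=\rho^\beta+O(L^{\beta-1})$. For large $L$ we have $4^\nu\tilde\rho<1$. Lemma 4.2 now yields

$$\int_{2^{n-2}\le|\xi|\le2^{n-1}}|\hat\phi(\xi)|^2\,d\xi\le K\tilde\rho^{\,n}.$$

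Multiplying by $4^{n\nu}$ and summing over $n$ shows that $\phi\in\mathcal H^\nu(\mathbb R)$. □

*Proof of Corollary 3.1* Put $x=\min(\nu-1/2,1)$. By Theorem 3.2(i),

$$\frac12-\frac1{1+\Lambda}\ge\frac{x}{2000+2x}\ge\frac x{2002}.$$

For $\nu<1$, Theorem 3.3 gives $p^*(\nu,N)\ge4^{-\nu}$, and $1/2-4^{-\nu}\le x\log2$. For $\nu\ge1$, the upper bound is immediate, since $x\ge1/2$ and the class contains Daubechies functions of high order. □
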